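# A Short Proof of the Steel–Székely–Hendy Theorem on Trees with Variable Site Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that two-state sites evolve on a tree with positive edge lengths under the symmetric Markov model, each at an independently chosen rate that is not almost surely zero. Steel, Székely, and Hendy (1994) proved that the expected pattern frequencies identify the unrooted tree in three cases: when the rate distribution is known, when it has only one nonzero value, and when a molecular clock holds. They also proved that, without such restrictions, suitable edge lengths and rate distributions make all trees on the same leaves yield the same frequencies. We give a short, self-contained proof of the whole theorem. The last assertion, which was the difficult one, follows by perturbing a single Vandermonde matrix. This argument allows any common distribution of colors at the root, and on $n$ leaves it uses only the rates $1,\dots,2^n$. The theorem on polynomials with nonnegative coefficients that supported the original proof is no longer needed, but we give it a short proof as well.

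## INTRODUCTION

An evolutionary tree can be estimated consistently from sequences only if different trees predict different data. When some sites evolve faster than others, the predicted frequencies of the site patterns depend on the distribution of rates as well as on the tree. One must then ask whether a change of distribution can conceal a change of tree.

Steel, Székely, and Hendy (1994, Theorem 3) showed that it can, even in the symmetric two-state model, and that all trees can be confused at once. They also gave three conditions, each of which removes the ambiguity. Their result is restated below as Theorem 2.

Most of the work in their proof goes into a theorem on polynomials (Theorem 1 below). They form sums of terms $(1+x^{p_i})^{q_i}$, choose three sequences of exponents recursively, and use growth estimates to find the dominant term at each point. One induction converts the resulting inequalities into equalities, and a second passes from two vectors to many.

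Later work has produced other ambiguous models. Štefankovič and Vigoda (2007) and Matsen and Steel (2007) gave examples using mixtures of two classes of sites. Their classes are not required to have proportional edge lengths, so these examples do not give the theorem considered here. Steel (2009) obtained ambiguity with gamma-distributed rates, but for pairwise comparisons only. Closest in spirit to our argument is the work of Matsen, Mossel, and Steel (2008). They showed, again without proportionality, that two-state mixtures on the star tree form a set of the same dimension as the mixtures on all trees together. We know of no earlier simplification of the 1994 proof of the negative result.

Our idea is to start from the star tree. We give it leaf edges of lengths $2^i$, as in the original paper, and equally likely rates $1,\dots,2^n$. In suitable coordinates, the linear map from rate probabilities to pattern frequencies is then given by an invertible Vandermonde matrix. Inserting short interior edges changes this matrix only slightly, so a small change in the probabilities cancels their effect exactly. This replaces both inductions and all the growth estimates.

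For the positive results we use familiar tools, proved here in full: the path-set formula of Hendy (1989), the recovery of a tree from its distances (see Buneman, 1971), and the capture–recapture identity of Steel, Huson, and Lockhart (2000). These give the tree directly, with no case analysis of competing trees.

The polynomial theorem has an interest of its own, and it allows the interior edge lengths to be prescribed. So that nothing is lost by bypassing it, we prove it in the Appendix by one short induction.

**Theorem 1** (Steel et al., 1994). *Let $\mathbf x_1,\dots,\mathbf x_k\in(0,1)^n$ each have strictly increasing coordinates. Then there are nonconstant polynomials $p_1,\dots,p_k$, with nonnegative coefficients and $p_i(1)=1$, for which*
$$p_1(\mathbf x_1)=\dots=p_k(\mathbf x_k),$$
*each polynomial being applied coordinatewise.*

## EVOLUTION OF SITES

Let $T^{+\rho}$ be a tree with root $\rho$ and leaves $1,\dots,n$, where $n\ge2$, and let each edge $e$ have a length $q_e>0$. We assume that every vertex other than a leaf has at least two children. This costs nothing, since suppressing a non-root vertex of degree two and adding its two edge lengths does not change the model below. The unrooted tree $T$ is obtained by forgetting the root, and suppressing it if it has degree two.

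In the *Cavender–Farris model* we may take the two colors to be $\pm1$. The root receives a color $\sigma_\rho$ from an arbitrary distribution $\pi$. Independently of this color and of one another, the edges receive signs $\xi_e$ with
$$\mathrm{Prob}[\xi_e=-1]=\tfrac12\bigl(1-\exp(-2q_e)\bigr),\qquad\text{so that}\quad \mathrm E[\xi_e]=\exp(-2q_e).$$
The color $\sigma_i$ of leaf $i$ is $\sigma_\rho$ times the product of the signs on the path from $\rho$ to $i$.

For any set $A$ of leaves, let $P(A)$ be the set of edges that have an odd number of members of $A$ below them, and put
$$L(A)=\sum_{e\in P(A)}q_e .$$
Three facts follow at once from the definition:

- The edge incident with leaf $i$ lies in $P(A)$ exactly when $i\in A$.
- For $a\ne b$, the set $P(\{a,b\})$ is the path from $a$ to $b$, so $L(\{a,b\})$ is their distance $d(a,b)$.
- For disjoint $A$ and $B$, the set $P(A\cup B)$ is the symmetric difference of $P(A)$ and $P(B)$.

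Since $\xi_e^2=1$, we have $\prod_{i\in A}\sigma_i=\sigma_\rho^{|A|}\prod_{e\in P(A)}\xi_e$. Independence gives the path-set formula
$$\mathrm E\Bigl[\prod_{i\in A}\sigma_i\Bigr]=\mathrm E\bigl[\sigma_\rho^{|A|}\bigr]\exp(-2L(A)).\tag{1}$$

## EVOLUTION OF SEQUENCES

In the *generalized Cavender–Farris model*, each site independently draws a rate $\mu$ from a distribution $\mathcal D$ on $[0,\infty)$ that is not concentrated at $0$. It then evolves as above, with root distribution $\pi$ and edge lengths $\mu q_e$. The *sequence spectrum* lists the probabilities $f_\chi$ of the leaf colorations $\chi\in\{\pm1\}^n$ at a site.

Put $\varphi(t)=\mathrm E[\exp(-2\mu t)]$, which is strictly decreasing for $t\ge0$. Averaging (1) over the rate gives
$$r_A:=\mathrm E\Bigl[\prod_{i\in A}\sigma_i\Bigr]=\mathrm E\bigl[\sigma_\rho^{|A|}\bigr]\,\varphi(L(A)).\tag{2}$$
The first factor on the right is $1$ when $|A|$ is even. The spectrum determines the numbers $r_A$, and they in turn determine the spectrum, because
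$$f_\chi=\mathrm E\Bigl[\prod_{i=1}^n\frac{1+\chi_i\sigma_i}{2}\Bigr]=2^{-n}\sum_A r_A\prod_{i\in A}\chi_i .\tag{3}$$

**Theorem 2** (Steel et al., 1994, Theorem 3). *Consider the generalized Cavender–Farris model on $n\ge2$ leaves, with positive edge lengths.*

*(1) Each of the following assumptions suffices for the sequence spectrum to determine $T$:*

- *(i) the distribution $\mathcal D$ is given;*
- *(ii) $\mathcal D$ is concentrated on $\{0,c\}$, where $c>0$ and the two probabilities are unknown;*
- *(iii) $\mathcal D$ is arbitrary and unknown, and a molecular clock holds, that is, all leaves are equally far from the root.*

*(2) Fix any root distribution $\pi$. Every rooted tree on these leaves can be given positive edge lengths and a rate distribution, satisfying neither (ii) nor (iii), in such a way that all the trees have the same sequence spectrum.*

**Remarks:** In part (1), neither $\pi$ nor the edge lengths are assumed known. Under (iii) we recover the root as well, as the original proof does. The original proof of part (2) takes $\pi$ to be uniform. Ours works for every $\pi$, and its rate distributions can all be taken arbitrarily close to the uniform distribution on $\{1,\dots,2^n\}$.

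**Proof:** *Part (1), cases (i) and (iii).* In a rooted tree, write $a\wedge b$ for the last common ancestor of leaves $a$ and $b$, with $a\wedge a=a$. Every vertex has this form. The leaves below $a\wedge b$ are precisely those $b'$ for which $a\wedge b'$ is at least as far from the root as $a\wedge b$. These sets of leaves, ordered by inclusion, form a copy of the tree. It therefore suffices to be able to compare the depths of the vertices $a\wedge b$.

Under (i), we know $\varphi$, so (2) gives all the distances $d(a,b)=\varphi^{-1}(\mathrm E[\sigma_a\sigma_b])$. We may suppose that $n\ge3$. Remove leaf $n$ from $T$, and root what remains at its neighbor. The distance in $T$ from leaf $n$ to the vertex $a\wedge b$ of this rooted tree is
$$\tfrac12\bigl(d(a,n)+d(b,n)-d(a,b)\bigr).$$
Thus we can compare depths and recover the rooted tree. Attaching leaf $n$ to its root gives $T$.

Under (iii), let $h$ be the common depth of the leaves of $T^{+\rho}$. The depth of $a\wedge b$ is $h-d(a,b)/2$. Hence the observable quantity $\mathrm E[\sigma_a\sigma_b]=\varphi(d(a,b))$ is a strictly increasing function of this depth, and we recover $T^{+\rho}$.

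*Part (1), case (ii).* There is only one unrooted tree when $n\le3$, so let $n\ge4$. Multiplying the edge lengths by $c$, we may suppose that $c=1$. By case (i), it remains to find $\alpha=\mathrm{Prob}[\mu=1]>0$ from the spectrum.

Write $y_A=\exp(-2L(A))$, so that $1-r_A=\alpha(1-y_A)$ when $|A|$ is even. Divide $\{1,2,3,4\}$ into two pairs $A$ and $B$. Then $y_{A\cup B}\ge y_Ay_B$, with equality when the paths $P(A)$ and $P(B)$ share no edge. Therefore
$$
\begin{aligned}
\alpha\,(1-r_A-r_B+r_{A\cup B})&=\alpha^2(1-y_A-y_B+y_{A\cup B})\\
&\ge\alpha^2(1-y_A)(1-y_B)=(1-r_A)(1-r_B)>0 .
\end{aligned}
$$
Equality holds in the middle for a pairing that minimizes $L(A)+L(B)$. Indeed, if its paths shared an edge, pairing the leaves on the same side of that edge would give a smaller total length. Taking the maximum over the three pairings, we obtain the capture–recapture formula
$$\alpha=\max\frac{(1-r_A)(1-r_B)}{1-r_A-r_B+r_{A\cup B}},$$
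as required.

*Part (2).* Take any rooted tree. Give the edge incident with leaf $i$ the length $2^i$, and give every other edge the length $\varepsilon$. Let $L_\varepsilon(A)$ be the resulting value of $L(A)$. Put $N=2^n$, and form the $N\times N$ matrix
$$V_\varepsilon=\bigl[\exp(-2mL_\varepsilon(A))\bigr],\qquad A\subseteq\{1,\dots,n\},\quad m=1,\dots,N,$$
with rows indexed by $A$ and columns by $m$.

The numbers $L_0(A)=\sum_{i\in A}2^i$ are distinct and do not depend on the tree. So $V_0$ is the same for all trees. It is invertible, being a Vandermonde matrix on the distinct nonzero points $\exp(-2L_0(A))$.

Let $\mathbf u=(1/N,\dots,1/N)^{\mathsf T}$. By continuity, $V_\varepsilon$ is invertible for small $\varepsilon$, and
$$\mathbf a=V_\varepsilon^{-1}V_0\mathbf u$$
tends to $\mathbf u$ as $\varepsilon\to0$. Choose $\varepsilon>0$ so small that every $a_m$ is positive. The row $A=\emptyset$ of the equation $V_\varepsilon\mathbf a=V_0\mathbf u$ says that $\sum_m a_m=1$. We may therefore define $\mathcal D$ by $\mathrm{Prob}[\mu=m]=a_m$, and then
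$$\varphi(L_\varepsilon(A))=(V_\varepsilon\mathbf a)_A=(V_0\mathbf u)_A\qquad\text{for every }A.$$
The right side does not depend on the tree. By (2) and (3), neither does the spectrum.

Finally, (ii) fails because $N$ nonzero rates occur. For small $\varepsilon$, (iii) also fails, because the depth of leaf $i$ tends to $2^i$. ∎

**Open problem:** What is the least number of rates per tree with which all trees on $n$ leaves can share a spectrum? When $\pi$ is uniform, $r_A=0$ for odd $|A|$. The proof then needs only the even sets, and works with $N=2^{n-1}$. We do not claim that this number is optimal.

## APPENDIX

We make the polynomials agree at one coordinate after another. As in the original construction, a high power is used to act at one point while having little effect at smaller ones. Here that small effect is removed exactly by interpolation. Absorbing a small interpolation error into positive coefficients is a standard device; for a recent use in another setting, see Wein and Wojtowytsch (2026).

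**Proof of Theorem 1.** Write $\mathbf x_i=(x_{i1},\dots,x_{in})$, and add the points $x_{i0}=0$ and $x_{i,n+1}=1$. Call a polynomial in $t$ *admissible* if its coefficients are nonnegative, its constant term is zero, and the coefficients of $t,\dots,t^{n+1}$ are positive.

We show, for $j=0,\dots,n+1$, that there are admissible $Q_1,\dots,Q_k$ with
$$Q_1(x_{1l})=\dots=Q_k(x_{kl})\qquad\text{for }0\le l\le j.\tag{4}$$
For $j=0$, take every $Q_i$ to be $t+\dots+t^{n+1}$.

Suppose that (4) holds for $j-1$, and let $z=\max_iQ_i(x_{ij})$. Fix $i$. For $m\ge1$, let $R_m$ be the polynomial of degree at most $j$ with
$$R_m(x_{il})=(x_{il}/x_{ij})^m\quad(0\le l<j),\qquad R_m(x_{ij})=0 .$$
Its constant term is zero. By Lagrange's formula, its coefficients are fixed linear combinations of the prescribed values, so they tend to $0$ as $m\to\infty$. Hence
$$Q_i(t)+\bigl(z-Q_i(x_{ij})\bigr)\bigl((t/x_{ij})^m-R_m(t)\bigr)$$
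is admissible for large $m$: any negative contributions tend to zero, and they lie in degrees $1,\dots,j$, where $Q_i$ has positive coefficients. This polynomial agrees with $Q_i$ at $x_{i0},\dots,x_{i,j-1}$ and equals $z$ at $x_{ij}$. Making this replacement for every $i$ gives (4) for $j$.

When $j=n+1$, the values $Q_i(1)$ are equal and positive, and the polynomials $p_i=Q_i/Q_i(1)$ have the required properties. ∎

**Remark.** Theorem 1 gives Theorem 2(2) with any prescribed positive lengths on the interior edges (those not incident with a leaf). The deduction is that of Steel et al. (1994).

Choose $K>0$ at least as large as the total interior length of each of the finitely many trees, and give the edge at leaf $i$ the length $K2^i$. With $w(A)=\sum_{i\in A}2^i$, every tree satisfies
$$Kw(A)\le L(A)\le K(w(A)+1).$$
Distinct values of $w$ differ by at least $2$. So the numbers $\exp(-2L(A))$ for $A\ne\emptyset$, listed by decreasing $w(A)$, increase strictly and lie in $(0,1)$.

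Apply Theorem 1 to these vectors, one for each tree. If a tree receives the polynomial $p$, let $\mathrm{Prob}[\mu=m]$ be the coefficient of $t^m$ in $p$. Then $\varphi(L(A))=p(\exp(-2L(A)))$ is the same for all trees, and so is the spectrum. Interior lengths $1/n$ and $K=1$ give the edge lengths used in the original paper.

As in that paper, rational vectors lead to polynomials with rational coefficients. Our construction also shows that each $p_i$ in Theorem 1 needs at most $2n+2$ terms, since it starts with $n+1$ terms and each step adds at most one.
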